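# The exact cost of output-sensitive ERM for data-driven sequence alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization (ERM) for a parameterized dynamic program can be carried out by listing the pieces of the parameter space on which its output is fixed. Balcan, Seiler and Sharma proposed measuring the cost of this task by the number $R_\Sigma$ of pieces that actually occur, and left open how well it can scale with the number $d$ of parameters. We determine this cost for pairwise sequence alignment. For $m$ training pairs of length $n$ and every fixed $d\ge2$, it is
$$m\,n^2\,R_\Sigma^{\lfloor d/2\rfloor}$$
up to subpolynomial factors, unless satisfiability of general Boolean formulas can be decided exponentially faster than by exhaustive search. The new part is the lower bound. It holds over a constant alphabet, and even for deciding whether any parameter recovers a single pair of any reference alignment. We also show that no algorithm runs in time $f(d)\,\mathrm{poly}(n,R_\Sigma)$ unless the W-hierarchy collapses to FPT, even when the features are plain counts of matches. The main ingredient is a short pair of sequences that reads the digits of its own scoring parameters and evaluates a formula on them, while its optimal score has few pieces.

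## 1 Introduction

Data-driven algorithm design chooses the parameters of an algorithm using a sample of its inputs [GR16, Bal20]. Sequence alignment is a standard example. A dynamic program finds the best alignment under a score with $d$ tunable weights, and we want weights under which it reproduces known reference alignments. Few samples suffice for this [BDD+21], so the main obstacle is computation.

Balcan, Seiler and Sharma [BSS24] attack this obstacle with output-sensitive algorithms. Their target is *output-polynomial fixed-parameter tractability* (OFPT): running time $f(d)$ times a polynomial in the input size and the number of pieces. They reach it for two-part tariffs and linkage-based clustering. For alignment with $d=2$ they spend $O(1)$ runs of the dynamic program per piece. For larger $d$ their bound involves $\tilde R$, the largest number of pieces of any subproblem, which can far exceed the number $R$ of pieces of the instance.

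This leaves two questions. Can $\tilde R$ be replaced by $R$? And can an algorithm that looks inside the dynamic program, as their execution DAG does, beat one that calls it as a black box? Under the assumptions of Section 2.2, we show that in the worst case the answer to both is no.

| Dimension | [BSS24] | Black-box methods | Earlier lower bound | Our lower bound |
|---|---|---|---|---|
| $d=2$ | $O(Rn^2)$ | $O(Rn^2)$ | $n^2+R$ | $Rn^2$ |
| any fixed $d$ | $\tilde O(\tilde R^{7}n^2)$ | $\tilde O(R^{\lfloor d/2\rfloor}n^2)$ | $n^2+R$ | $R^{\lfloor d/2\rfloor}n^2$ |

*Table 1: Time to list the pieces of one instance. Lower bounds are conditional and omit subpolynomial factors. The only earlier ones we know are the cost of one alignment and the size of the output.*

### 1.1 Our contributions

1. We prove that ERM needs time $(mn^2R_\Sigma^{\lfloor d/2\rfloor})^{1-o(1)}$, for every fixed $d\ge 2$ and all polynomial growth rates of $m$ and $R_\Sigma$ (Theorem 3.2). This matches the black-box upper bound (Theorem 3.1). In particular, the two-parameter algorithm of [BSS24] is optimal. From $d=4$ on, even one run of the dynamic program per piece is unattainable.
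2. The same bound holds for listing the pieces. With one training pair, it holds for finding a parameter with any nontrivial error guarantee (Remark 1). Avoiding enumeration therefore does not help.
3. We prove that alignment is not OFPT unless $\mathrm{FPT}=\mathrm{W[SAT]}$ (Theorem 3.3). This separates it from the pricing and clustering problems above.

### 1.2 Key insights and challenges

The optimal score is a convex piecewise linear function of the parameters. To certify that a list of $R$ pieces is complete, it suffices to run the dynamic program at each vertex of the subdivision they define. There can be $R^{k}$ vertices, up to a constant, where $k=\lfloor d/2\rfloor$. We show that these checks cannot share work.

We use $k$ scalar parameters $\lambda_1,\dots,\lambda_k$, offsets $\theta_t$, and a convex function $g$ with roughly $R$ pieces. The *maximum* of the numbers $g(\lambda_t)+\theta_t$ has only about $kR$ pieces. Their *average* never exceeds the maximum, but touches it at about $R^k$ vertices. We raise the average slightly at those vertices whose coordinates encode part of a satisfying assignment. A new piece then appears exactly when the formula is satisfiable.

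There are three difficulties.

- To multiply $R^k$ by $n^2$, the test must be repeated for almost $n^2$ pairs of substrings. It must therefore be far shorter than its number of pieces. We build a recursive gadget of size polynomial in $B$ that reads $c$ base-$B$ digits of a parameter, for any constant $c$.
- The learner may choose a parameter at which different copies of the gadget read different digits. We add a guard that rejects all such parameters.
- The alphabet must stay constant, although the gadget uses many different weights.

### 1.3 Related work

*Data-driven algorithm design.* Sharma [Sha26] proves NP-hardness of ERM for cutting planes, linkage clustering and the Lasso. Those reductions use exponentially many pieces, so they do not limit output-sensitive algorithms.

*Parametric optimization.* The one-solve-per-piece method goes back to Eisner and Severance [ES76]; see [GBN94] for two-parameter alignment. In higher dimension, oracle methods use one solve per piece and per vertex [DHW+06, BM15]. The area is surveyed in [NRTW25]. Hardness is known for listing whole Pareto fronts [BEMM17] and for polytope containment in unbounded dimension [FO85]. Zonotope containment is W[1]-hard in the dimension [FGHS25]. Theorem 3.3 is in the spirit of the last two results. None of them gives a bound in which the cost of one solve multiplies a power of the output size.

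*Borrowed techniques.* Our digit gadget is a variant of the constructions of parametric shortest path instances with many breakpoints, due to Carstensen [Car83], Mulmuley and Shah [MS01], and, in the plane, Gajjar and Radhakrishnan [GR19]. Recursion on translated copies and convex link costs come from these works. Our bound on its number of pieces is Gusfield's halving argument, as presented in [GR19]. The maximum described above is a form of the free sum of polygons, a standard polytope with many facets. The gadgets for gates and for combining strings follow the pattern of the quadratic lower bounds for a single alignment [BK15, AHVW16].

## 2 Preliminaries

### 2.1 Parametric alignment and its pieces

A *scoring table* over an alphabet $\Sigma$ is a map $w:\Sigma\times\Sigma\to\mathbb Z^d$. An *alignment* of strings $X,Y$ is a sequence of index pairs $(i,j)$ that increases strictly in both coordinates. Unpaired letters face spaces. Its *feature vector* is $f=\sum w(X[i],Y[j])$, and its score is $\langle\rho,f\rangle$, where
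$$\rho\in\mathcal P=\{\rho\in\mathbb R^d_{\ge0}:\rho_1+\dots+\rho_d=1\}.$$
Thus $\rho$ interpolates $d$ substitution matrices. We write $V_{X,Y}(\rho)$ for the maximum score. On $\mathcal P$, a constant $\kappa$ is the linear function with vector $\kappa\mathbf 1$.

This is a special case of the cost model of [BSS24], with three terms per update and $|\Sigma|^2$ cases. Indeed, for a large constant $\kappa$, charging $\kappa\mathbf 1$ per space and $2\kappa\mathbf 1-w(a,b)$ per pair gives nonnegative costs with the same optimal alignments.

A *sample* consists of $m$ pairs of strings of length at most $n$, each with a reference alignment. The table is shared and has entries of $O(\log n)$ bits. The *utility* of $\rho$ on a pair of strings is the fraction of reference pairs contained in the optimal alignment that the dynamic program returns. Ties are broken by a fixed priority in the traceback, though our lower bounds hold for any rule. ERM asks for a $\rho$ of maximum total utility.

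Let $V_\Sigma$ be the sum of the $m$ optimal score functions. Its *pieces* are the maximal full-dimensional subsets of $\mathcal P$ on which it is linear, and $R_\Sigma$ is their number. For $m=1$ we write $R$. Each summand is convex, so each is linear on every piece. Hence the set of optimal alignments, and with it the utility, is constant on the relative interior of every face of a piece. To *list the pieces*, an algorithm need only output their $R_\Sigma$ coefficient vectors.

### 2.2 Complexity assumptions

A *formula* is a binary tree of AND and OR gates with literals at its leaves. We use the following form of a hypothesis of Abboud, Hansen, Vassilevska Williams and Williams [AHVW16].

**Formula Hypothesis.** *There is no $\delta>0$ for which a randomized algorithm decides satisfiability of formulas with $v$ variables and $s$ leaves in time $2^{(1-\delta)v}s^{O(1)}$.*

A deterministic algorithm violating it would show that $\mathrm{E}^{\mathrm{NP}}$ has no formulas of subexponential size [AHVW16]. We do not assume ETH or SETH, against which subexponential algorithms were announced in October 2026 (see [KPS+26]). Those algorithms concern CNF formulas, and we know of no extension of them to general formulas.

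The class W[SAT] has the following complete problem: given a formula and a parameter $k$, decide whether it has a satisfying assignment with exactly $k$ true variables. It contains $\mathrm W[t]$ for every $t$ [FG06].

## 3 The complexity of output-sensitive ERM

Throughout, $k=\lfloor d/2\rfloor$. The upper bound is essentially known, and we prove it in Appendix A for completeness.

**Theorem 3.1.** *For fixed $d\ge2$, one can list the pieces and solve ERM in time $\tilde O(mn^2R_\Sigma^{k})$.*

Our main result matches it.

**Theorem 3.2.** *Assume the Formula Hypothesis. Fix $d\ge2$, $\mu\ge0$, $\gamma>0$ and $\varepsilon>0$. There is a finite alphabet over which no randomized algorithm performs either of the following tasks in time $O(n^{\mu+2+\gamma k-\varepsilon})$, even under the promise that $m\le n^\mu$ and $R_\Sigma\le n^\gamma$:*

1. *deciding whether some parameter has positive total utility;*
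2. *listing the pieces.*

**Remark 1.** A parameter with polylogarithmically many bits can be evaluated in time $\tilde O(mn^2)$, so the bound applies to any ERM algorithm with such output. For $\mu=0$ the sample is one pair, and in our construction its utility is $0$ or $1$. The bound then applies to any learner that outputs such a parameter with excess error less than $1$, on a distribution supported on that pair.

The next result needs weaker assumptions and no large weights. Say that a table has *count features* if each letter has a type $t\in[d]$, pairing a letter of type $t$ with itself scores $\rho_t$, and all other pairs score zero.

**Theorem 3.3.** *Consider either task of Theorem 3.2 for one pair of strings with count features, with $d$ and the alphabet part of the input. If it can be performed in time $f(d)\,\mathrm{poly}(n,R)$ for a computable $f$, then $\mathrm{FPT}=\mathrm{W[SAT]}$. If it can be performed in time $\mathrm{poly}(d,n,R)$, then $\mathrm P=\mathrm{NP}$.*

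Sections 4 and 5 build the gadgets, and Section 6 proves both lower bounds.

## 4 Reading the digits of a parameter

**Problem setup.** Fix an integer $c\ge1$, a power of two $B\ge4$, and an integer $\Lambda\ge B^c$. Set $H=2^cB$ and $K=30\Lambda H^2$. In this section $\lambda$ ranges over $[0,\Lambda]$.

A *walk* with $L$ links is a sequence of integer heights $x=(x_0,\dots,x_L)$ with steps $r_p=x_p-x_{p-1}\in\{0,\dots,B-1\}$. We write $x+h$ for its translate by an integer $h$. An objective on walks is *admissible* if it has the form
$$\sum_{p=0}^{L}\varphi_p(x_p;\lambda)-\sum_{p=1}^{L}\chi_p(r_p),$$
where each $\varphi_p(x_p;\cdot)$ is affine with integer coefficients and each $\chi_p$ is convex and integer-valued. Section 5 turns admissible objectives into alignment problems.

**Overview of techniques.** Suppose a walk has already read the leading digits of $\lambda$, with value $J$. We add a small term that changes by $2(J-\lambda)$ when the walk moves up one unit. Two copies of the walk carry this term with opposite signs. The step between them is then rewarded in proportion to the remainder $\lambda-J$, and a quadratic cost makes it equal to the next digit.

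### 4.1 The recursion

For $0\le t\le c$, let $L_t=2^t-1$. Let $p_i=2^{i-1}$. On walks with $L_t$ links define
$$J_t(x)=\sum_{i=1}^tB^{c-i}r_{p_i},\qquad C_t(x)=\sum_{i=1}^tB^{c-i}\big(x_{p_i}^2-x_{p_i-1}^2\big)-2\lambda x_0 .$$
Expanding the squares gives
$$C_t(x+h)=C_t(x)+2h\,(J_t(x)-\lambda).\tag{1}$$

Set $F_0=0$. A walk with $L_{t+1}$ links consists of a walk $x'$ with $L_t$ links, a middle step $r=r_{p_{t+1}}$, and a walk $x''$ with $L_t$ links. For $t<c$ define
$$F_{t+1}(x)=K\big(F_t(x')+F_t(x'')\big)+C_t(x')-C_t(x'')-\big(B^{c-t-1}r(r+1)-r\big).\tag{2}$$
Each $F_t$ is admissible. If all heights lie in $[0,H]$, then $|C_t|\le3\Lambda H^2$. The terms of (2) that are not multiplied by $K$ then have total absolute value at most $7\Lambda H^2$, and by induction $|F_t|\le(3K)^t$.

For an integer $z\ge0$, let $a_1(z),\dots,a_c(z)$ be the base-$B$ digits of $\min(z,B^c-1)$, most significant first. Define the *canonical* step sequences for $z$ by letting $\omega_0$ be empty and $\omega_{t+1}=(\omega_t,a_{t+1}(z),\omega_t)$. In a canonical walk, $r_{p_i}=a_i(z)$.

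**Lemma 4.1.** *Let $0\le t\le c$.*

*(i) $F_t(x+h)=F_t(x)+2h\sigma_t(x)$, where $\sigma_t(x)$ is an integer that depends only on the steps of $x$ and vanishes on canonical walks.*

*(ii) Let $z$ be an integer with $|\lambda-z|\le1/4$, and let $0\le x_0\le H-BL_t$. Among walks starting at $x_0$, the canonical walk for $z$ beats every other in $F_t$ by at least $1/2$.*

*Proof.* Both parts are trivial for $t=0$. By (1) and (2) we may take
$$\sigma_{t+1}(x)=K\big(\sigma_t(x')+\sigma_t(x'')\big)+J_t(x')-J_t(x''),$$
which proves (i).

For (ii) at level $t+1$, note that both halves of any walk start in $[0,H-BL_t]$. By (i), the value of $F_t$ on a canonical walk does not depend on its starting height. So a walk with a non-canonical half loses at least $K/2-14\Lambda H^2\ge1/2$ against the canonical walk.

Now let both halves be canonical, and put $J=J_t(x')=J_t(x'')$ and $u=B^{c-t-1}$. Raising the middle step from $r-1$ to $r$ translates $x''$ by one. This changes $F_{t+1}$ by
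$$2(\lambda-J)-(2ur-1)=2(\lambda-J-ur)+1.$$
The change is at least $1/2$ if $J+ur\le z$, and at most $-1/2$ otherwise. The best step is therefore the largest $r\le B-1$ with $J+ur\le z$, which is $a_{t+1}(z)$. It wins by at least $1/2$. ∎

### 4.2 The guard

Consider walks from height $0$ with $2^c$ links: a *guard step* $r_0$, followed by a walk $x$ with $L_c$ links that starts at height $r_0$. Set
$$F=2\big(KF_c(x)-C_c(x)\big).$$
For $i\in[c]$ and $A\subseteq\{0,\dots,B-1\}$, define three maxima over these walks:
$$g(\lambda)=\max F,\qquad g^{\rm guard}(\lambda)=\max\big(F-|r_0-1|\big),\qquad g^{i,A}(\lambda)=\max\big(F-\mathbb I\{r_{p_i}\notin A\}\big).$$
All three objectives are admissible. For the last one, the cost of the step $r_{p_i}$ in $F$ has second differences at least $4$, so it stays convex when a 0-1 function is added. Clearly $g^{\rm guard}\le g$, $g^{i,A}\le g$ and $|g|\le2(3K)^{c+1}$.

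Call $\lambda$ *legible*, with *reading* $z$, if $|\lambda-z|\le1/4$ for an integer $z\in[0,B^c)$.

**Lemma 4.2.**

*(a) If $\lambda$ has reading $z$, then $g^{i,A}(\lambda)=g(\lambda)-\mathbb I\{a_i(z)\notin A\}$.*

*(b) For each integer $z\in[0,B^c)$ we have $g^{\rm guard}(z)=g(z)$. Within $[0,\Lambda]$, both functions are affine on $[z-\frac14,z]$ and on $[z,z+\frac14]$.*

*(c) If $\lambda$ is not legible, then $g^{\rm guard}(\lambda)\le g(\lambda)-1$.*

*(d) The function $g$ has at most $(2H+2)^{c+1}$ pieces.*

*Proof.* We use two facts. First, suppose $\lambda$ is within $1/4$ of an integer $z$. By Lemma 4.1(ii), for each fixed $r_0$ the canonical $x$ beats every other $x$ in $F$ by at least $K-12\Lambda H^2\ge1$.

Second, increasing $r_0$ by one while keeping the later steps translates $x$. By (1) and Lemma 4.1(i), this changes $F$ by
$$4(\lambda-z'),\qquad\text{where } z'=J_c(x)-K\sigma_c(x)\in\mathbb Z.\tag{3}$$
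If $x$ is canonical for $z$, then $z'=\min(z,B^c-1)$.

Part (a) follows from the first fact.

For (b), only canonical $x$ matter, and for them $F=\alpha(\lambda)+4r_0(\lambda-z)$ with $\alpha$ affine. Since $|4(\lambda-z)|\le1$, we obtain
$$g=\alpha+4(B-1)\max(0,\lambda-z),\qquad g^{\rm guard}=\alpha+4(\lambda-z).$$

For (c), a walk with $r_0\ne1$ pays a penalty of at least $1$. If $r_0=1$, the guard step can be moved in either direction, so (3) gives $F\le g-4|\lambda-z'|$. This suffices when $\lambda$ is more than $1/4$ from every integer. Otherwise $\lambda$ is within $1/4$ of an integer $z\ge B^c$. Then a non-canonical $x$ loses at least $1$ by the first fact, and a canonical $x$ has $|\lambda-z'|\ge3/4$.

For (d), fix the heights at both ends of a run of $2^j$ consecutive links. We claim that the best contribution of the run has at most $(2H+2)^j$ pieces. For $j=0$ it is affine. For larger $j$ it is a maximum, over at most $H+1$ middle heights, of a sum of two such functions for $j-1$. The number of pieces of a univariate convex function is subadditive under both sums and maxima, which proves the claim. Finally, maximize over the last height. ∎

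## 5 Evaluating a formula on the parameters

### 5.1 Diagrams

A *diagram* is a finite set of points in distinct rows and distinct columns, each with a weight in $\mathbb Z^d_{\ge0}$. A *chain* is a sequence of points that increases in both row and column. The *value* of a diagram at $\rho$ is the maximum of $\langle\rho,f\rangle$ over the total weights $f$ of its chains. A diagram *computes* a function on $\mathcal P$ if its value equals that function plus a known integer, the *offset*.

There are three basic constructions.

- One point computes any affine function of $\rho$ with integer coefficients, after a multiple of $\mathbf 1$ is added to make its weight nonnegative.
- Two diagrams placed along the diagonal compute the sum of their functions.
- Two diagrams placed along the antidiagonal compute the maximum, provided their offsets agree. We make them agree by first adding a point of constant weight to one of them.

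**Lemma 5.1.** *Let $\lambda$ be an affine function of $\rho$ with integer coefficients. The maximum of an admissible objective over walks from $0$ with $L$ links is computed by a diagram with $O(L^2B^2)$ points.*

*Proof.* Consider lattice paths from $(0,0)$ with $L(B-1)$ edges, each either *flat*, $(a,b)\to(a+1,b)$, or *up*, $(a,b)\to(a,b+1)$. The coordinate $b$ is the height. Divide the edges of a path into $L$ consecutive groups of $B-1$.

An up edge in position $j$ of group $p$ costs $\chi_p(j)-\chi_p(j-1)$. The last edge of group $p$, if it ends at height $b$, also earns $\varphi_p(b;\lambda)-\chi_p(0)$. By convexity, the cheapest way to rise by $r$ within a group is to use its first $r$ positions, at cost $\chi_p(r)-\chi_p(0)$. So the best path has the required value, apart from the affine term $\varphi_0(0;\lambda)$, which we add separately. All paths have the same length, so we may add one constant to every edge to make all weight vectors nonnegative.

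Create one point per edge. Order the rows and the columns lexicographically by the following keys, where $(a,b)$ is the tail of the edge.

| Edge | Row key | Column key |
|---|---|---|
| flat | $(2a+1,-b)$ | $(2b,a)$ |
| up | $(2a,b)$ | $(2b+1,-a)$ |

Take a second edge, of either kind, with tail $(a',b')$. A flat edge precedes it in both orders exactly when $a<a'$ and $b\le b'$. An up edge precedes it in both orders exactly when $a\le a'$ and $b<b'$. So chains are exactly the subsets of paths. Since weights are nonnegative, the best chain and the best path have the same value. ∎

Encoding planar reachability by two linear orders is a classical device [Kam75].

### 5.2 The test function

Set $\Lambda=dB^c$ and $U=4(3K)^{c+1}$, and define
$$\lambda_t=\Lambda\rho_t\quad(t\le k),\qquad \theta_t=U(2d\rho_{k+t}-1)\quad(t<k),\qquad\theta_k=0.$$
Always $\lambda_t\in[0,\Lambda]$. Since $2k-1<d$, the first $2k-1$ coordinates of $\rho$ can be chosen freely in $[0,1/d]$. Hence every choice of $\lambda_1,\dots,\lambda_k\in[0,B^c]$ and $\theta_1,\dots,\theta_{k-1}\in[-U,U]$ is attained in $\mathcal P$. Define
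$$\beta=\max_{t\le k}\big(g(\lambda_t)+\theta_t\big),\qquad\Gamma=\sum_{t\le k}\big(g(\lambda_t)+\theta_t\big)\le k\beta .$$
By Lemma 4.2(d), $\beta$ has at most $R_0=k(2H+2)^{c+1}$ pieces.

Let $\Phi$ be a formula with $s$ leaves. Suppose that $kc\log_2B$ of its variables are designated as the bits of integers $z_1,\dots,z_k\in[0,B^c)$. Call the others *side variables*, and fix their values for now.

For each subformula $\psi$, with $|\psi|$ leaves, we build a diagram computing a function $f_\psi=|\psi|\Gamma-e_\psi$. The function $e_\psi\ge0$ is its *deficit*.

- A literal on a bit of $z_t$ is a condition $a_i(z_t)\in A$. Take $\Gamma$ with $g(\lambda_t)$ replaced by $g^{i,A}(\lambda_t)$.
- For a literal on a side variable, take $\Gamma-1$ plus a *switchable point*. Its weight is $\mathbf 1$ if the literal is true and $0$ otherwise.
- For $\psi_1\wedge\psi_2$, take $f_{\psi_1}+f_{\psi_2}$. The deficit is $e_{\psi_1}+e_{\psi_2}$.
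- For $\psi_1\vee\psi_2$, take $\max\big(f_{\psi_1}+|\psi_2|\Gamma,\ f_{\psi_2}+|\psi_1|\Gamma\big)$. The deficit is $\min(e_{\psi_1},e_{\psi_2})$.

To $f_\Phi$ add the constant $1$ and, for each $t\le k$, a copy of $\Gamma$ with $g(\lambda_t)$ replaced by $g^{\rm guard}(\lambda_t)$. With $S=s+k$, the result is
$$T=S\Gamma+1-e_\Phi-\sum_{t\le k}\big(g(\lambda_t)-g^{\rm guard}(\lambda_t)\big).$$
We compare it with the baseline $T_0=Sk\beta$.

**Lemma 5.2.**

*(a) If $T(\rho)>T_0(\rho)$, then every $\lambda_t$ is legible, and the readings together with the side variables satisfy $\Phi$.*

*(b) Suppose $z_1,\dots,z_k$ and the side variables satisfy $\Phi$. Then $T=T_0+1$ at some $\rho\in\mathcal P$. Moreover, the set where each $\lambda_t$ has reading $z_t$ splits into at most $k2^k$ polytopes on which both $T$ and $T_0$ are affine.*

*Proof.* (a) Since $S\Gamma\le T_0$, the nonnegative terms subtracted in $T$ sum to less than $1$. By Lemma 4.2(c), each $\lambda_t$ is legible. By Lemma 4.2(a), each leaf then has deficit $0$ if it is true and $1$ if it is false. By induction, $e_\psi$ is an integer that vanishes exactly when $\psi$ is true. As $e_\Phi<1$, the formula is true.

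(b) Choose $\lambda_t=z_t$ and $\theta_t=g(z_k)-g(z_t)\in[-U,U]$. Then $\Gamma=k\beta$, and all subtracted terms vanish by Lemma 4.2(a,b). On the whole set in question we have $e_\Phi=0$. Split it by the signs of the $\lambda_t-z_t$ and by the index attaining $\beta$, and apply Lemma 4.2(b). ∎

**Size of the construction.** The diagrams for $T$ and $T_0$ use $O(S^2k)$ copies of the diagrams of Lemma 5.1, so they have $O(S^2kH^2)$ points. Offsets add under sums, and a maximum takes the larger offset. Hence all weights and offsets are at most $(SBd)^{O(c^2)}$ in absolute value. The side variables affect only the weights of the switchable points. They do not affect any position or offset.

## 6 Lower bounds for sequence alignment

### 6.1 Combining strings

**Lemma 6.1.** *Let $X_1,\dots,X_p$ and $Y_1,\dots,Y_q$ be strings, with $p\le q$, scored by a nonnegative table. Let $W$ be an integer exceeding every alignment score of $X_1\cdots X_p$ with $Y_1\cdots Y_q$ on $\mathcal P$. Add two letters $\#$ and $\diamond$, each scoring $W$ against itself and $0$ against anything else. For $h\ge1$ put*
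$$X=\#^q\,{\diamond}X_1\,\#^h\,{\diamond}X_2\,\#^h\cdots{\diamond}X_p\,\#^q,\qquad Y=\#\,{\diamond}Y_1\,\#\,{\diamond}Y_2\,\#\cdots{\diamond}Y_q\,\# .$$
*Then*
$$V_{X,Y}=(p+q+1)W+\max_\pi\sum_{i=1}^pV_{X_i,Y_{\pi(i)}},$$
*where $\pi$ ranges over the maps $[p]\to[q]$ with $1\le\pi(i+1)-\pi(i)\le h$.*

*Proof.* Given $\pi$, pair the $i$-th $\diamond$ of $X$ with the $\pi(i)$-th $\diamond$ of $Y$, and align $X_i$ optimally with $Y_{\pi(i)}$. The runs of $\#$ in $X$ are long enough to match every $\#$ of $Y$. This proves that $V_{X,Y}$ is at least the right side.

Conversely, an alignment has at most $p$ pairs $(\diamond,\diamond)$ and at most $q+1$ pairs $(\#,\#)$. By the choice of $W$, an optimal alignment attains both bounds. Its $\diamond$ pairs define an increasing map $\pi$. Between two consecutive such pairs, $\pi(i+1)-\pi(i)$ letters $\#$ of $Y$ are matched into a run of length $h$, so $\pi$ is allowed. The $\#$ following $Y_{\pi(i)}$ is matched into the run following $X_i$. Therefore letters of $X_i$ can be paired only with letters of $Y_{\pi(i)}$. ∎

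### 6.2 The reduction

**Lemma 6.2.** *Fix $d$ and $c$, and let $m$, $N$ and $B\ge4$ be powers of two. Given a formula $\Psi$ with $s$ leaves and $\log_2(mN^2B^{kc})$ variables, one can construct a sample of $m$ pairs over a constant alphabet, with $N\le n=O(N(sB)^8)$, in time $\tilde O(mN(sB)^8)$, such that:*

*(i) If $\Psi$ is unsatisfiable, then the total utility is identically zero, $R_\Sigma\le R_0$, and every piece has even coefficients.*

*(ii) If $\Psi$ has exactly one satisfying assignment, then the total utility is positive somewhere, $R_\Sigma\le R_0+k2^k$, and some piece has odd coefficients.*

*Proof.* Split the variables into $\log_2m$ *instance* variables, $\log_2N$ *row* variables, $\log_2N$ *column* variables, and the bits of $z_1,\dots,z_k$. Let $\Phi=\Psi\wedge y$ for a new side variable $y$. Take the diagram of Section 5 that computes $\max(T,T_0)$. It has $G=O(s^2B^2)$ points. View it as a $G\times G$ matrix $M$ of weight vectors, zero where there is no point, with every switchable point set to $\mathbf 1$. Since $G\ge\max(s,B)$, all coordinates are less than $G^D$ for a constant $D$.

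*Step 1: one entry.* Each entry of $M$ is a sum of at most $dDG$ vectors $G^j\mathbf e_t$, where $0\le j<D$ and $\mathbf e_t$ is a unit vector. Introduce one letter for each of these $dD$ vectors, a blank letter for the zero vector, and letters $0$ and $1$.

We define strings $X_a$ and $Y_b$ for $a,b\in[G]$, each with $G$ segments of length $dDG$. In $X_a$, segment $a$ consists of ones and the rest of zeros. In $Y_b$, segment $a$ lists vector letters summing to $M[a,b]$, padded with blanks.

Pairing $0$ with a vector letter or a blank has weight $W_0\mathbf 1$. Pairing $1$ with such a letter has weight $W_0\mathbf 1$ plus its vector. Take $W_0>dDG^{D+2}$. Then an optimal alignment pairs every position with the same position, so
$$V_{X_a,Y_b}=\text{const}+\langle\rho,M[a,b]\rangle .$$

Replacing $X_a$ by zeros erases row $a$, and replacing $Y_b$ by blanks erases column $b$. Each row and each column holds only one point. So we can turn off a switchable point through its column if its literal is on a column variable, and through its row otherwise.

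*Step 2: one diagram.* Insert $G$ all-blank strings before each $Y_b$ and after the last one. Apply Lemma 6.1 to $X_1,\dots,X_G$ and this list, with $h=q$. The points selected by an increasing map form a chain. Every chain arises in this way, by sending unused rows to blank strings. So we obtain two strings of length $O(G^4)$ whose optimal score is $\text{const}+\max(T,T_0)$. The first string depends only on $y$ and the instance and row variables. The second depends only on the column variables.

*Step 3: all rows and columns.* Fix $y$ and the instance variables. Apply Lemma 6.1 with $h=1$ and two new letters. The first list has the $N$ strings for the row assignments. The second has the $N$ strings for the column assignments, written twice in the same order. The allowed maps are shifts, and every combination of a row and a column assignment occurs in some shift. We obtain strings $X^y,Y^y$ of length $O(NG^4)$ with optimal score
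$$V^y=\kappa+\max_{\text{shifts }\pi}\ \sum_{i=1}^N\max\big(T_{i,\pi(i)},\,T_0\big).\tag{4}$$
Here $T_{i,j}$ is the test function for the $i$-th and $j$-th assignments of the two lists.

In Steps 2 and 3 we choose $W$ using only the string lengths and the largest table entry. Then neither the table nor the integer $\kappa$ depends on $y$ or on the instance variables, and all entries have $O(\log n)$ bits. By Lemma 5.2(a), $V^0=\kappa+NT_0$.

*Step 4: the sample.* Write the pairs for $y=0$ and $y=1$ over disjoint copies of the alphabet, and double all weights. Add a letter $\star$ that scores $1$ against itself and a letter $\circ$ that scores $2$ against itself. All remaining pairs score $0$. For each assignment of the instance variables, the sample contains the pair
$$\big({\star}X^1{\circ}X^0,\ \ {\circ}Y^0{\star}Y^1\big),$$
with the single pair $(\star,\star)$ as its reference alignment. The two halves appear in opposite orders, so no alignment scores in both. The optimal score is therefore
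$$\max\big(2V^1+1,\ 2V^0+2\big).$$

If $\Psi$ is unsatisfiable, then $V^1=V^0$ in every instance, by Lemma 5.2(a). An alignment containing $(\star,\star)$ scores at most $2V^0+1$, so it is never optimal. Also $V_\Sigma=m(2V^0+2)$, which has the pieces of $\beta$ and even coefficients. This proves (i).

If $\Psi$ has exactly one satisfying assignment, let $T^*$ be the test function for its side variables, with $y=1$. Only one instance changes, and in it at most one summand of each sum in (4) changes. Hence
$$V_\Sigma=m(2V^0+2)+\max\big(0,\ 2(T^*-T_0)-1\big).$$
By Lemma 5.2, the last term contributes at most $k2^k$ new pieces. It is positive at a point where $T^*=T_0+1$, and hence on a neighborhood of that point in $\mathcal P$. The pieces there have odd coefficients, and every optimal alignment of the changed instance there contains $(\star,\star)$. This proves (ii). ∎

*Proof of Theorem 3.2.* Put $\eta=\mu+2+\gamma k$. Suppose that for every finite alphabet one of the tasks can be performed in time $O(n^{\eta-\varepsilon})$. We may assume $\varepsilon<1/2$. Let $c$ be a large constant. Given a formula with $v$ variables and $s\ge v$ leaves, set
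$$\xi=\frac{v}{\mu+2+\gamma k\frac{c}{c+2}},\qquad m=2^{\lfloor\mu\xi\rfloor},\qquad N=2^{\lceil\xi\rceil+1},\qquad B=2^{\lceil\gamma\xi/(c+2)\rceil}.$$
Then $v\le\log_2(mN^2B^{kc})\le v+O(1)$. Add dummy variables to reach this number.

The isolation lemma [VV86] says that adding a random number, $O(v)$, of random parity constraints makes a satisfiable formula uniquely satisfiable with probability $\Omega(1/v)$. An unsatisfiable formula stays unsatisfiable. Each constraint has a formula with $O(v^2)$ leaves. We perform $O(v)$ independent trials and apply Lemma 6.2 to each.

In both cases of that lemma the promise holds for large $v$. Indeed $n\ge2^\xi$, so $m\le n^\mu$ and
$$R_\Sigma=O(B^{c+1})=O\big(2^{\gamma\xi(c+1)/(c+2)}\big)\le n^\gamma .$$

Run the assumed algorithm on each sample, stopping it at its time bound and repeating it to reduce its error. Accept if for some sample it reports positive utility or a piece with odd coefficients. Samples that violate the promise arise only from satisfiable formulas, so they cannot cause a false acceptance. This decides satisfiability with bounded error.

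Since $n\le2^{\xi(1+8\gamma/(c+2))}s^{O(1)}$, the total time, including the construction, is at most
$$2^{\xi\left(1+\frac{8\gamma}{c+2}\right)(\eta-\varepsilon)}\,s^{O(1)} .$$
As $c\to\infty$, the exponent divided by $v$ tends to $(\eta-\varepsilon)/\eta<1$. A large enough constant $c$, which fixes the alphabet, contradicts the Formula Hypothesis. ∎

### 6.3 Scaling with the number of parameters

*Proof of Theorem 3.3.* Let $\Phi$ be a formula with $s$ leaves on the bits of $z_1,\dots,z_k\in[0,B)$. Use Section 5 with $c=1$, $d=2k$ and no side variables. Build a diagram computing
$$\max(2T+1,\ 2T_0+2),$$
in which the summand $1$ is a separate point of weight $\mathbf 1$. Its size and weights are bounded by a fixed polynomial in $s$, $B$ and $k$.

Replace each point by a chain of points, in consecutive rows and columns, whose weights are unit vectors summing to the original weight. The value does not change. Give each new point its own letter, of the type given by its unit vector. Listing the letters by row and by column gives two strings with count features, whose optimal score is the value of the diagram. The reference alignment pairs the letters that came from the summand $1$.

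If $\Phi$ is unsatisfiable, Lemma 5.2(a) shows that the second branch is strictly better everywhere. Then the utility is zero and $R\le R_0=O(kB^2)$. After the offset is removed, every piece has even coefficients. If $\Phi$ is satisfiable, Lemma 5.2(b) shows that the first branch is strictly better on a nonempty open subset of $\mathcal P$. There the utility is positive and the coefficients are odd.

As in [LLR80], run the assumed algorithm for the time it is allowed on instances with $R_0$ pieces. If it has not stopped, $\Phi$ is satisfiable. Otherwise its output decides satisfiability. With $B=4$ and $k$ equal to half the number of variables, a running time of $\mathrm{poly}(d,n,R)$ therefore gives $\mathrm P=\mathrm{NP}$.

For W[SAT], take a formula on variables $u_0,\dots,u_{\ell-1}$ and a parameter $k$. Let $B$ be the least power of two that is at least $\max(\ell,4)$. Replace $u_j$ by $\bigvee_{t\le k}[z_t=j]$, and require the $z_t$ to be distinct and less than $\ell$. The new formula has polynomial size. It is satisfiable exactly when the original has a satisfying assignment with $k$ true variables. A running time of $f(d)\,\mathrm{poly}(n,R)$ therefore gives $\mathrm{FPT}=\mathrm{W[SAT]}$. ∎

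## 7 Conclusion

Under the Formula Hypothesis, the worst-case cost of tuning an alignment program is $R_\Sigma^{\lfloor d/2\rfloor}$ passes over the sample. It is governed by the number of vertices that the pieces can form, and access to the program's internals gives no polynomial saving. An alignment grid is a planar DAG with $O(n^2)$ edges, so the same lower bound applies to listing the extreme nondominated points of $d$-objective shortest path problems in planar DAGs.

The exact exponent is proved for tables with $O(\log n)$-bit entries, over an alphabet that depends on $d$, $\mu$, $\gamma$ and $\varepsilon$. We make no claim for a particular fixed table, such as the one that counts only mismatches and spaces. It would be useful to identify conditions on real sequences under which a list of pieces can be certified complete more cheaply.

## A Proof of Theorem 3.1

We use gift wrapping with a separation oracle. Let $y_{\max}$ be an integer with $O(\log mn)$ bits that exceeds $V_\Sigma$ on $\mathcal P$. The set
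$$Q=\{(\rho,y):\rho\in\mathcal P,\ V_\Sigma(\rho)\le y\le y_{\max}\}$$
is a $d$-dimensional polytope with $R_\Sigma+d+1$ facets, each described by $O(\log mn)$ bits. Its lower facets are the graphs of the pieces.

Running the dynamic program on all $m$ pairs gives a separation oracle for $Q$. Linear optimization over a rational polytope needs a number of separation calls polynomial in the dimension and the bit length [GLS88]. So we can optimize over any face of $Q$, given its affine hull, in time $\tilde O(mn^2)$. We keep affine hulls in reduced echelon form, which takes $O(\log mn)$ bits.

A *flag* is a chain of faces, one of each dimension. Among $d$-polytopes with a given number of vertices, the cyclic polytope has the most flags [BE00]. By duality, $Q$ has $O(R_\Sigma^k)$ flags. Call two flags adjacent if they differ in one face. This graph is connected, and the top facet of $Q$ supplies a starting flag. It remains to compute neighbors.

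Let $E_0\subset E_1\subset E_2$ be consecutive faces of a flag. We want the unique other face $E_1'$ between $E_0$ and $E_2$. If $E_0$ is empty, this is the other endpoint of the edge $E_2$, found by one linear program. Otherwise, modulo the affine hull of $E_0$, the face $E_2$ spans a pointed planar cone whose rays come from $E_1$ and $E_1'$.

Choose linearly independent affine functions $a,b$ on the affine hull of $E_2$, both vanishing on $E_0$, with $a=0$ on $E_1$. Fix their signs by linear programming so that $a\ge0$ on $E_2$ and $b\ge0$ on $E_1$. Let $\tau$ be the largest number with $b-\tau a\ge0$ on $E_2$. Then $E_1'=E_2\cap\{b=\tau a\}$. The number $\tau$ is a rational with $O(\log mn)$ bits, so binary search finds it with $O(\log mn)$ linear programs.

A graph search therefore lists all faces of $Q$ in time $\tilde O(mn^2R_\Sigma^k)$. For each lower face, average a maximal affinely independent set of its vertices to get a relative interior point, and evaluate the total utility there. The utility is constant on each relative interior, so the best of these points solves ERM. ∎
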